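# The Optimal Dimension of Integer-Weight Hyperdimensional Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperdimensional computing (HDC) classifies an input by comparing its binary code with one binary prototype per class. Learned integer-weight encoders make these codes short in practice, but it has not been known how short they can be. We answer this question for linearly separable tasks with $n$ binary features and $K$ classes, for one-layer encoders with polynomially bounded weights. At inverse-polynomial error, the optimal worst-case dimension is $\tilde\Theta(K^2n^{3/2})$. Zero error is strictly more expensive. It requires dimension $\tilde\Omega(K^2n^2)$ with any binary activation. A periodic activation attains this bound, and the sign activation attains $O(K^2n^{5/2})$. For two classes, these are bounds on the size of a depth-two majority circuit that simulates one threshold gate. They narrow the known range, from between $\Omega(n/\log n)$ and $\tilde O(n^5)$ to between $\tilde\Omega(n^2)$ and $O(n^{5/2})$.

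**Keywords:** Hyperdimensional computing · Weight quantization · Threshold circuits

## 1 Introduction

*Hyperdimensional computing* (HDC) represents an input by a binary hypervector and assigns it to the class with the nearest prototype in Hamming distance. Inference uses only integer additions and bit operations. Its cost is proportional to the hypervector dimension $d$, which is traditionally around 10,000.

Yan, Wang, Tang and Wong [16] replaced the usual random encoder by a learned layer with integer weights and sign activations, and obtained useful accuracy with $d=64$. They also computed the worst-case accuracy of binary prototypes, for two classes and hypervectors uniformly distributed in a ball. Their analysis assumes that the encoder has already produced such hypervectors, so it does not say how large $d$ must be. They single out the dependence on the number of classes as a neglected question.

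In this paper we analyze the encoder and the prototypes together. We ask which dimension lets this architecture do the work of an arbitrary linear classifier under an arbitrary data distribution. With real prototypes, $d=n$ is enough. With binary prototypes, the optimal dimension is **superlinear in the number of features and quadratic in the number of classes**, however the model is trained.

We make three contributions.

- We determine the optimal dimension at inverse-polynomial error. It is $K^2n^{3/2}$ up to logarithmic factors.
- We determine, up to a constant factor, the worst-case advantage over guessing that remains when an $L$-bit linear classifier is replaced by the best one with weights at most $W$. It is $\log W/(L\sqrt n)$.
- We prove that zero error requires dimension $\tilde\Omega(K^2n^2)$. This is tight when the activation may be chosen freely. It gives a nearly quadratic lower bound for the simulation theorem of Goldmann, Håstad and Razborov [4], whose upper bound we also improve.

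*Organisation.* Section 2 defines the model. Section 3 states the theorems and constructs the encoder. Section 4 compares the results with earlier work, and Section 5 describes what remains open. The lower bounds are proved in the Appendix.

## 2 Background

An input is a vector $x\in\{-1,1\}^n$. A *task* consists of vectors $R_1,\dots,R_K\in\mathbb R^n$ and a distribution $\mu$ on the union of the classes
$$C_i=\{x: R_i\cdot x>R_j\cdot x\text{ for all }j\ne i\}.$$
A bias can be included as a constant feature. The task is *$L$-bit* if the entries of the $R_i$ are integers of absolute value at most $2^L$. We write $L=\infty$ for real entries.

A *gate* is a function $h(x)=\operatorname{sgn}(a\cdot x-b)$ with $a\in\mathbb Z^n$, $\|a\|_\infty\le W$ and $b\in\mathbb Z+\frac12$. A *model of dimension $d$* consists of an encoder and prototypes,
$$r(x)=(h_1(x),\dots,h_d(x)),\qquad \hat R_1,\dots,\hat R_K\in\{0,1\}^d .$$
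It predicts the class that maximizes $\hat R_i\cdot r(x)$, and a tie counts as an error. Equivalently, it minimizes the Hamming distance between $r(x)$ and $2\hat R_i-\mathbf 1$. This is the one-layer architecture of [16], with biases allowed. On binary features, the traditional encoder built by binding and bundling is a special case with $W=1$.

Let $d_\varepsilon(L)$ be the least $d$ such that every $L$-bit task has a model of dimension $d$ with error at most $\varepsilon$ under $\mu$. It also depends on $n,K\ge2$ and on $W$. Throughout, $W$ is an integer with
$$W\ge(160Kn)^3 .$$
The lower bounds remain true for encoders with smaller weights, since these form a subclass.

Logarithms are to base 2. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. The letters $c,C$ denote positive constants that may change from line to line.

## 3 High dimensions are necessary

### 3.1 Dimension-accuracy analysis

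**Theorem 1.** *There are absolute constants $c,C$ such that, if $C\log W\le L\le n$ and $0<\varepsilon\le K^{-2}n^{-3/2}$, then*
$$c\,\frac{K^2L\sqrt n}{\log W}\;\le\; d_\varepsilon(L)\;\le\; C\,\frac{K^2L\sqrt n}{\log W}\,\log\frac1\varepsilon$$
*and*
$$c\,\frac{K^2n^{3/2}}{\log W}\;\le\; d_\varepsilon(\infty)\;\le\; C\,K^2n^{3/2}\log\frac1\varepsilon .$$
*In particular, $d_\varepsilon(\infty)=\tilde\Theta(K^2n^{3/2})$ when $W$ and $1/\varepsilon$ are polynomial in $n$.*

The upper bounds follow from Proposition 1, and the lower bounds from Lemma 4.

The formula counts three things. There are about $K^2$ pairs of classes. For each pair, the score difference ranges over about $L/\log W$ scales. Each scale takes about $\sqrt n$ gates. The lower bound shows that gates cannot be shared among these jobs to any significant extent.

The same argument gives a distribution-free counterpart of the worst-case accuracy in [16]. For $K=2$, let $Acc^w(L)$ be the infimum, over $L$-bit tasks, of the accuracy of the best single gate.

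**Theorem 2.** *If $K=2$ and $C\log W\le L\le n$, then*
$$Acc^w(L)=\frac12+\Theta\!\left(\frac{\log W}{L\sqrt n}\right),$$
*with absolute implied constants.*

We next consider zero error. A *generalized gate* is a function $\sigma(a\cdot x)$, with $a$ as before and an arbitrary activation $\sigma:\mathbb Z\to\{-1,1\}$. The activation may differ from gate to gate.

**Theorem 3.** *Fix $A$ and suppose that $W\le n^A$. With constants depending only on $A$,*
$$c\,\frac{K^2n^2}{\log^{12}n}\;\le\; d_0(\infty)\;\le\; C\,K^2n^{5/2}.$$
*The lower bound holds even for generalized gates and integer prototypes with entries bounded by $n^A$. With generalized gates and binary prototypes, dimension $CK^2n^2$ suffices. The optimal dimension for generalized gates is therefore $\tilde\Theta(K^2n^2)$.*

The upper bounds again follow from Proposition 1. The lower bound follows from Lemmas 5 and 6.

**Corollary 1.** *Every linear threshold function of $n$ bits is an unweighted majority of $O(n^{5/2})$ threshold gates with integer weights of size $O(n^3)$. Some linear threshold functions need $\Omega(n^2/\log^{12}n)$ gates in every depth-two threshold circuit whose integer weights are bounded by a given polynomial in $n$.*

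*Proof.* A two-class model outputs the sign of $(\hat R_1-\hat R_2)\cdot r(x)$, and the negation of a gate is a gate. Conversely, take a depth-two circuit whose top threshold is a half-integer. Doubling the top weights and adding a constant gate turns it into a model with integer prototypes. Now apply Theorem 3 with $K=2$. ∎

### 3.2 Low-dimension hypervector construction

We give class $i$ a penalty whenever a test suggests that another class $j$ has a higher score.

For each ordered pair $(i,j)$, fix an integer vector $w$ such that $z=w\cdot x$ has the sign of $(R_j-R_i)\cdot x$ wherever the latter is nonzero. We may assume that
$$\|w\|_\infty\le\min\{2^{L+1},n^{n/2}\}.$$
The second bound is classical [10]. It follows by applying Cramer's rule and Hadamard's inequality to a basic solution of the constraints $\pm w\cdot x\ge1$.

Put $B=W^{1/3}$, and let $\ell$ be the least integer with $B^\ell>n\min\{2^{L+1},n^{n/2}\}$. Then $|z|<B^\ell$ and $\ell\le n$. Moreover, $\ell=O(L/\log W)$ when $L\ge\log W$.

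> **Algorithm 1: The test for the pair $(i,j)$ at scale $l\in\{1,\dots,\ell\}$**
>
> 1. Draw $\tau$ uniformly from $[B^{-l-1},2B^{-l-1}]$.
> 2. Independently round each $\tau w_k$ to an adjacent integer $p_k$ with mean $\tau w_k$. Set $\xi_k=\tau w_k-p_k$.
> 3. Let $a_k$ be an integer nearest to $W\xi_k$.
> 4. The test *fires* on $x$ if $a\cdot x/W\in p+\left[\frac1{2B^2},\frac3B\right]$ for some integer $p$ with $|p|\le\sqrt n+1$.

We have $\|a\|_\infty\le W$ and, for every $x$,
$$\xi\cdot x\equiv\tau z\pmod 1,\qquad \left|\frac{a\cdot x}W-\xi\cdot x\right|\le\frac n{2W}<\frac1{2B^2}.$$

Suppose that $B^{l-1}\le z<B^l$. Then $\tau z\in[B^{-2},2/B]$, so the test fires whenever $|\xi\cdot x|\le\sqrt n$. Given $\tau$, the variable $\xi\cdot x$ has mean zero and variance at most $n/4$. Hence the test fires with probability at least $3/4$.

Suppose instead that $z<0$. Firing requires $\tau z\bmod1\in(0,4/B]$. This is impossible if $B^{-l-1}|z|\le\frac14$. Otherwise $\tau z$ is uniform on an interval of length greater than $\frac14$. In both cases the test fires with probability at most $20/B$.

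Take $q$ independent copies of the test for every $(i,j,l)$. Let $\Pi_i(x)$ count the firing tests whose first index is $i$. The indicator of an interval is half the difference of two gates. Thus $-2$ times the indicator of firing is a sum of at most $10\sqrt n$ gates. Put all these gates in the encoder, and let $\hat R_i$ select those belonging to tests with first index $i$. Then
$$\hat R_i\cdot r(x)=-2\Pi_i(x).$$

Fix $x\in C_i$. The penalty $\Pi_i$ is a sum of independent indicators with total mean at most $20K\ell q/B\le q/8$. Hence
$$\Pr[\Pi_i\ge q/2]\le e^{(e-1)q/8-q/2}\le e^{-q/4}.$$
For $j\ne i$, the penalty $\Pi_j$ includes $q$ tests that each fire with probability at least $3/4$. Hoeffding's inequality gives $\Pr[\Pi_j\le q/2]\le e^{-q/8}$.

The same estimates hold if the restriction on $p$ in line 4 is dropped. Each test is then a single generalized gate, namely a thresholded cosine of $2\pi a\cdot x/W$ with a phase shift. We have proved the following.

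**Proposition 1.** *For every task and every $q\ge1$, there is a random model of dimension at most $10K^2\ell q\sqrt n$ that misclassifies each fixed $x\in\bigcup_iC_i$ with probability at most $Ke^{-q/8}$. With generalized gates, the dimension is at most $K^2\ell q$.*

Taking $q=\lceil8\ln(K/\varepsilon)\rceil$ and averaging over $\mu$ gives the upper bounds in Theorem 1. Taking $q=\lceil8\ln(2^{n+1}K)\rceil$ and a union bound over $x$ gives those in Theorem 3.

For Theorem 2, take $q=1$. In expectation, the wrong class has a penalty at least $\frac34-\frac18$ larger than the true class. This difference is half a signed sum of $O(\ell\sqrt n)$ gates, multiplied by the label. Some gate therefore has correlation $\Omega(1/(\ell\sqrt n))$ with the label, which is the lower bound on $Acc^w(L)$.

## 4 Results

Table 1 compares the two-class case with the best earlier bounds known to us.

**Table 1.** Number of hidden gates for a worst-case linear threshold function, with polynomially bounded weights.

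| Source | Activation | Error | Bound |
|---|---|---|---|
| Goldmann, Håstad, Razborov [4] | sign | 0 | $n^{O(1)}$ |
| Amano, Maruoka [1] | sign | 0 | $\tilde O(n^5)$ |
| Roychowdhury, Orlitsky, Siu [12] | sign | 0 | $\Omega(n/\log n)$ |
| **Theorem 3** | sign | 0 | $\tilde\Omega(n^2)$ and $O(n^{5/2})$ |
| **Theorem 3** | arbitrary | 0 | $\tilde\Theta(n^2)$ |
| **Theorem 1** (unweighted vote) | sign | $n^{-2}$ | $\tilde\Theta(n^{3/2})$ |

The simulation in [4] was made explicit by Goldmann and Karpinski [5]. It was then simplified and reduced in size by Hofmeister [7] and by Amano and Maruoka [1]. Kilic, Sima and Bruck [9] reduced the weights for the comparison function. Testing each scale by modular arithmetic is an idea from this line of work. Our savings come from bounding the false alarms of all scales together, and from unbiased rounding, which needs $O(\sqrt n)$ periods per test instead of $O(n)$. Our construction is randomized, whereas those of [1,5,7] are explicit.

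The lower bounds also draw on earlier ideas. Sherstov [14] used generic weights to reduce questions about a halfspace to questions in one variable. Our genericity condition is close to the least common denominator of Rudelson and Vershynin [13], and comparing level sets by additivity goes back to Halász [6]. Weighting inputs by the reciprocal of their margin is familiar from Hilbert's inequality for the comparison function; see [15] for a recent use. Forcing geometric growth from one scale to the next is Beigel's method [2]. The new steps are the packing argument in Lemma 4 and the recurrence argument in Lemma 6.

As for the number of classes, $\binom K2$ gates with unrestricted real weights suffice by one-against-one voting; see [3]. In a Gaussian model, Papageorgiou et al. [11] show that a number of hyperplanes logarithmic in $K$ can suffice. Theorem 1 shows that in the worst case the cost of the pairs and the cost of finite precision multiply.

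## 5 Discussion

### 5.1 Limitations of the analysis

The bounds concern worst-case tasks. The hard $L$-bit tasks have relative margins $2^{-\Theta(L)}$, so there is no conflict with the experiments in [16].

The lower bounds apply to every way of training a one-layer encoder and its prototypes, including the majority rule. They do not cover a second hidden layer. In the upper bounds, the prototypes are chosen directly and are not produced by the majority rule.

### 5.2 Further discussion of the error regimes

Two gaps remain. For sign gates and zero error, our bounds differ by about $\sqrt n$. We expect $n^{5/2}$ to be the correct order up to logarithms, but we have not proved it. For errors larger than those allowed in Theorem 1, our argument gives only
$$d\ge c\min\{1/\varepsilon,\ K^2L\sqrt n/\log W\}.$$
The optimal dimension at constant error is therefore open.

## 6 Conclusion

We determined how many dimensions an integer-weight HDC model needs in order to replace a linear classifier. The answer is $\tilde\Theta(K^2n^{3/2})$ at inverse-polynomial error, and $\tilde\Theta(K^2n^2)$ at zero error with a free choice of activation. Linear separability alone therefore cannot explain the success of very short hypervectors.

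## A Appendix

### A.1 The hard task

Let $n$ be sufficiently large, and put $m=\lceil n/2\rceil$ and $\rho=\sqrt m/400$. Let $T$ be a power of two and $s$ an integer such that
$$4\le s\le n,\qquad (KnW)^{20}\le T,\qquad T^s\le e^{\rho^2/16}. \tag{1}$$
We write an input as $(x,y)$ with $x\in\{-1,1\}^m$. An expectation without a subscript is over uniform $x$.

For $\xi\in\mathbb R^m$, let $\|\xi\|$ be the Euclidean distance from $\xi$ to $\pi\mathbb Z^m$. This function is even and subadditive, and
$$\left|\mathbb E\,e^{\mathrm i\xi\cdot x}\right|=\prod_k|\cos\xi_k|\le e^{-\|\xi\|^2/2}. \tag{2}$$

**Lemma 1.** *There are $v_1,\dots,v_K\in[0,1]^m$, with entries in $T^{-4}\mathbb Z$, such that $\|\sum_i\lambda_iv_i\|\ge4\rho$ for every $\lambda\in\mathbb R^K$ that has at most $s$ nonzero entries and satisfies $1\le\|\lambda\|_\infty\le2T^2$.*

*Proof.* Draw the $v_i$ independently and uniformly from $[0,1]^m$. Fix an admissible $\lambda$ and an index $i$ with $|\lambda_i|\ge1$. Given the other vectors, $\sum_j\lambda_jv_j$ has density at most 1 on $\mathbb R^m/\pi\mathbb Z^m$. The probability that $\|\sum_j\lambda_jv_j\|\le8\rho$ is therefore at most the volume of a ball of radius $8\rho$. This volume is at most $(\sqrt{2\pi e}/50)^m\le10^{-m}$.

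At most $(5KT^4)^s\le e^m$ admissible vectors $\lambda$ have entries in $T^{-2}\mathbb Z$. So some choice of the $v_i$ gives distance greater than $8\rho$ for all of them.

Any admissible $\lambda$ can be rounded toward zero onto this grid and remains admissible. This rounding, together with rounding the $v_i$ to $T^{-4}\mathbb Z$, moves the sum by at most $3s\sqrt m/T^2\le4\rho$. ∎

For a pair $e=\{i,j\}$ with $i<j$, put $w_e=v_i-v_j$.

**Lemma 2.** *There are integer vectors $R_1,\dots,R_K$ with entries bounded by $T^5$, and a string $y_e$ for each pair $e=\{i,j\}$, such that $(x,y_e)\in C_i$ if $w_e\cdot x>0$ and $(x,y_e)\in C_j$ if $w_e\cdot x<0$.*

*Proof.* We use a cover-free family, as in [8]. Form $\lfloor n/8\rfloor$ disjoint groups of four coordinates of $y$. For each class $k$, let $S_k$ contain one random coordinate from each group. For distinct $i,j,k$, the probability that $S_k\subseteq S_i\cup S_j$ is at most $2^{-\lfloor n/8\rfloor}<K^{-3}$. Fix sets with no such inclusion.

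Put $R_k=T^4(v_k,\,2m\mathbf 1_{S_k})$. Let $y_e$ equal $1$ on $S_i\cup S_j$ and $-1$ elsewhere. In units of $T^4$, the string $y_e$ contributes equally to the scores of $i$ and $j$, and at least $4m$ less to every other score. The contributions of $x$ to any two scores differ by at most $m$. ∎

Fix a pair $e$ and a vector $a\in\mathbb Z^m$ with $\|a\|_\infty\le W$. Write $w=w_e$ and $z=w\cdot x$, and define
$$N(\theta,\tau)=\left(\|\theta a-\tau w\|^2+\tau^2/T^2\right)^{1/2},\qquad D(\theta)=\min_\tau N(\theta,\tau).$$
Both functions are continuous, even and subadditive, and both vanish at the origin. A small value of $N(\theta,\tau)$ means that frequency $\theta$ of the gate resembles frequency $\tau$ of the score difference.

**Lemma 3.** *The following hold.*

*(a) $N(0,\tau)\ge4\rho\min\{1,|\tau|\}$ for all $\tau$.*

*(b) For every $\theta$ and $0<\eta\le\rho$, the set $\{\tau:N(\theta,\tau)\le\eta\}$ has diameter at most $\eta/(2\rho)$.*

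*(c) For every $\theta$, $\int_{N>\rho/2}e^{-N(\theta,\tau)^2/2}\,d\tau\le4T^{-3}$.*

*(d) There are absolute constants $c_1,C_1>0$ such that, for $1\le u\le T$ and $|\zeta|\le1$,*
$$c_1/\sqrt m\le\mathbb E\big[ue^{-u^2(z-\zeta)^2/2}\big]\le C_1/\sqrt m .$$

*Proof.* (a) For $1\le|\tau|\le T^2$, use Lemma 1. For $|\tau|\le1$, we have $\|\tau w\|=|\tau|\,\|w\|$ because $w\in[-1,1]^m$. For $|\tau|>T^2$, use $N\ge|\tau|/T$.

(b) Two points of the set satisfy $N(0,\tau-\tau')\le2\eta$. Apply (a).

(c) The integrand is at most $e^{-\rho^2/16}e^{-\tau^2/(4T^2)}$. Apply (1).

(d) The expectation equals
$$\frac1{\sqrt{2\pi}}\int e^{-\tau^2/(2u^2)}\cos(\tau\zeta)\prod_k\cos(\tau w_k)\,d\tau .$$
By (2), (a) and (c), the range $|\tau|>1$ contributes at most $4T^{-3}$ in absolute value. On $|\tau|\le1$, the integrand is positive and at most $e^{-8\rho^2\tau^2}$. On $|\tau|\le m^{-1/2}$, it is at least $e^{-1/2}/4$. ∎

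### A.2 Proofs for Theorems 1 and 2

Let $g$ be a standard Gaussian variable, and put $\omega(\tau)=\Pr[\sqrt T|g|\le|\tau|\le T|g|]$. Then
$$0\le\omega(\tau)\le\min\{|\tau|/\sqrt T,\ e^{-\tau^2/(2T^2)}\}.$$
Define
$$\phi(z)=z\int_{\sqrt T}^Tue^{-u^2z^2/2}\,du=\int_0^\infty\omega(\tau)\sin(\tau z)\,d\tau .$$
For $z\ne0$, both expressions equal $(e^{-Tz^2/2}-e^{-T^2z^2/2})/z$. The function $\phi$ has the sign of $z$. Let $\mu_e$ be the distribution on $x$ proportional to $|\phi(w_e\cdot x)|$.

**Lemma 4.** *For every $a\in\mathbb Z^m$ with $\|a\|_\infty\le W$ and all half-integers $b_e$,*
$$\sum_e\Big|\mathbb E_{\mu_e}\big[\operatorname{sgn}(w_e\cdot x)\operatorname{sgn}(a\cdot x-b_e)\big]\Big|\le\frac{C\log W}{\sqrt n\,\log T}.$$

*Proof.* We treat one pair $e$ in Steps 1–3 and sum over pairs in Step 4.

*Step 1: normalization.* Put $\kappa=2C_1/c_1$. For $\beta\ge0$, the inequality $1-e^{-\kappa^2\beta^2/2}\le\kappa\beta$ gives
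$$\kappa\beta e^{-\beta^2/2}\ge e^{-\beta^2/2}-e^{-\kappa^2\beta^2/2}.$$
Take $\beta=u|z|$. For $\sqrt T\le u\le T/\kappa$, Lemma 3(d) yields $\mathbb E[u|z|e^{-u^2z^2/2}]\ge c_1/(2\kappa u\sqrt m)$. Integrating over $u$, we obtain
$$\mathbb E|\phi(z)|\ge c\log T/\sqrt n. \tag{3}$$

*Step 2: expansion of the gate.* Without changing the gate, we may assume that the half-integer $\beta=a\cdot x-b_e$ satisfies $|\beta|\le3nW$. Integrating the Dirichlet kernel gives
$$\operatorname{sgn}\beta=\int_0^\pi\frac{\sin(\theta\beta)}{\pi\sin(\theta/2)}\,d\theta .$$
Since $\pi\sin(\theta/2)\ge\theta$, the range $\theta\le1/T$ contributes at most $3nW/T$. By (2) and (3), the term for $e$ in the lemma is at most
$$\frac{3nW}T+\frac{C\sqrt n}{\log T}\int_{1/T}^\pi\int_{\mathbb R}\min\Big\{\frac{|\tau|}{\sqrt T},\,e^{-N(\theta,\tau)^2/2}\Big\}\,d\tau\,\frac{d\theta}\theta . \tag{4}$$

*Step 3: packing.* Put $\theta_{\min}=1/(400W)$ and $V=\lceil\pi/\theta_{\min}\rceil$. For $|\theta|\le\theta_{\min}$ we have $N(\theta,0)\le\rho$. Subadditivity and Lemma 3(a) therefore give
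$$N(\theta,\tau)\le\rho,\quad N(\theta',\tau')\le\rho,\quad|\theta-\theta'|\le\theta_{\min}\quad\Longrightarrow\quad|\tau-\tau'|<1. \tag{5}$$
Apply (5) along $V$ equal steps from the origin. For $0\le\theta\le\pi$, this shows
$$D\le\rho\text{ on }[0,\theta],\quad N(\theta,\tau)\le\rho\quad\Longrightarrow\quad|\tau|\le V. \tag{6}$$

Let $\nu$ be the measure $d\theta/\theta$, and define
$$\mathcal A(\eta)=\{\theta\in(0,\pi]:N(\theta,\tau)\le\eta\text{ for some }|\tau|\ge V+1\},$$
$$\mathcal B_e=\{\theta\in(0,2\pi]:N(\theta,\tau)\le\rho\text{ for some }|\tau|\ge1\}.$$
We claim that
$$\nu(\mathcal A(\eta))\le\frac{12\eta}\rho\,\nu(\mathcal B_e)\qquad\text{for }0<\eta\le\rho/2. \tag{7}$$

Suppose that $\mathcal A(\eta)$ is nonempty. By (6), there is a first point $\theta^*>0$ with $D(\theta^*)=\rho/2$, and it lies below every element of $\mathcal A(\eta)$. For each integer $0\le j\le\rho/(6\eta)$, choose $\theta_j\in[0,\theta^*]$ and $\tau_j$ with
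$$N(\theta_j,\tau_j)=D(\theta_j)=3\eta j .$$
By (6), $|\tau_j|\le V$. Hence $\mathcal A(\eta)+\theta_j\subseteq\mathcal B_e$.

On the $j$-th translate we have $|D-3\eta j|\le\eta$, so the translates are disjoint. Each has $\nu$-measure at least $\nu(\mathcal A(\eta))/2$, because $\theta+\theta_j\le2\theta$ on $\mathcal A(\eta)$. There are at least $\rho/(6\eta)$ of them, which proves (7).

Now consider the region
$$\Omega=\{(\theta,\tau):0<\theta\le\pi,\ |\tau|\ge V+1,\ N(\theta,\tau)\le\rho/2\},$$
with the measure $d\tau\,d\theta/\theta$. By (7) and Lemma 3(b), the part of $\Omega$ where $N\le\eta$ has measure at most $6\eta^2\nu(\mathcal B_e)/\rho^2$. This remains true for $\eta>\rho/2$, since the set no longer grows. Therefore
$$\iint_\Omega e^{-N^2/2}\le\frac{6\nu(\mathcal B_e)}{\rho^2}\int_0^\infty\eta^3e^{-\eta^2/2}\,d\eta\le\frac{C\nu(\mathcal B_e)}n .$$
By Lemma 3(c), the rest of the double integral in (4) is at most
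$$\ln(\pi T)\left((V+1)^2T^{-1/2}+4T^{-3}\right).$$
Thus (4) is at most
$$\frac{C\nu(\mathcal B_e)}{\sqrt n\,\log T}+\frac{CnW^2}{\sqrt T}. \tag{8}$$

*Step 4: distinct pairs use distinct frequencies.* Suppose that $\theta\in\mathcal B_e\cap\mathcal B_{e'}$ with $e\ne e'$. Then $\|\tau w_e-\tau'w_{e'}\|\le2\rho$ for some $\tau,\tau'$ with absolute values in $[1,\rho T]$. A class belonging to $e$ but not to $e'$ has coefficient $\pm\tau$ in this combination. This contradicts Lemma 1.

So the sets $\mathcal B_e$ are disjoint. By (5) they lie in $[\theta_{\min},2\pi]$, and hence $\sum_e\nu(\mathcal B_e)\le C\log W$. Now sum (8) over $e$. By (1), the second terms total at most $CT^{-2/5}\le C/(\sqrt n\log T)$. ∎

*Proof of Theorems 1 and 2.* Take $s=4$ and $T=2^{\lfloor c_2L\rfloor}$. For a small absolute constant $c_2$, we have $T^5\le2^L$ and $T^4\le e^{\rho^2/16}$, since $L\le n$. The hypothesis $L\ge C\log W$ gives the rest of (1) and makes $n$ large.

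Use the vectors of Lemma 2. To sample an input, choose $e=\{i,j\}$ uniformly, draw $x$ from $\mu_e$, and output $(x,y_e)$. This is an $L$-bit task.

Fixing $y_e$ changes only the bias of a gate. So Lemma 4 applies to every gate, and for $K=2$ it gives the upper bound on $Acc^w(L)$.

For a model of dimension $d$ and error at most $\varepsilon$, consider
$$\operatorname{sgn}(w_e\cdot x)\,(\hat R_i-\hat R_j)\cdot r(x,y_e).$$
This is at least $1$ when the model is correct, and at least $-d$ always. Taking expectations and applying Lemma 4 to each gate, we get
$$1-\varepsilon(d+1)\le\frac d{\binom K2}\cdot\frac{C\log W}{L\sqrt n}.$$
Thus $d\ge1/(4\varepsilon)$ or $d\ge cK^2L\sqrt n/\log W$. When $\varepsilon\le K^{-2}n^{-3/2}$, the first alternative implies the second. Taking $L=n$ gives the bound for real weights. The bounds in the other direction were proved in Section 3.2. ∎

### A.3 Proofs for Theorem 3

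Call a finite set $\Gamma\subset\mathbb R$ *$t$-dependent* if every list $\tau_1,\dots,\tau_t\in\Gamma$ has a *relation*. By this we mean a nonzero $\chi\in\{-1,0,1\}^t$ with $|\sum_j\chi_j\tau_j|<1$.

A *separator with $J$ groups and parameters $(P,M)$* is a function
$$G(\zeta)=\operatorname{Re}\sum_{\tau\in\{0\}\cup\Gamma_1\cup\dots\cup\Gamma_J}\alpha_\tau e^{\mathrm i\tau\zeta},\qquad\sum_\tau|\alpha_\tau|\le P,$$
such that all the $\Gamma_k$ are $t$-dependent for some $t\le\log P$, and
$$\operatorname{sgn}(\zeta)G(\zeta)\ge1\qquad\text{for }2^{-3M}\le|\zeta|\le2^{-2M}.$$
Lemma 5 turns an error-free model into a separator. Lemma 6 shows that every separator has many groups.

**Lemma 5.** *Fix $A$, let $W\le n^A$, and let $n$ be large. There is a task with the following property. Suppose it has an error-free model of dimension $d\le K^2n^2$, with generalized gates and integer prototype entries bounded by $n^A$. Then there is a separator with*
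$$J\le\frac{Cd\log^2n}{K^2},\qquad P=n^{C},\qquad M=\Theta(n/\log n).$$
*The constants depend only on $A$.*

*Proof.* Put $Q=2nW+1$, $t=\lfloor\log Q\rfloor+1$ and $s=2t$. Let $T$ be the largest power of two with $T^s\le e^{\rho^2/16}$. Then $\log T=\Theta(n/\log n)$, and (1) holds. Take the vectors of Lemma 2, and let $\mu$ be uniform on $\bigcup_iC_i$. We call a quantity *negligible* if it decays faster than every power of $n$.

*The frequencies of a gate.* Fix a gate, and let $a$ be its weight vector on $x$. Let $\Lambda=\{2\pi j/Q:0\le j<Q\}$. For each pair $e$ and each $\theta\in\Lambda$ with $D(\theta)\le\rho/t$, choose a minimizer $\tau_e(\theta)$ of $N(\theta,\cdot)$. Let $\Gamma(e)$ consist of the chosen minimizers that have absolute value at least 1.

Take any pairs $e_1,\dots,e_t$ and any elements $\tau_j=\tau_{e_j}(\theta_j)\in\Gamma(e_j)$. Since $2^t>Q$, two subset sums of the $\theta_j$ agree modulo $2\pi$. So there is a nonzero $\chi\in\{-1,0,1\}^t$ with
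$$\Big\|\sum_j\chi_j\tau_jw_{e_j}\Big\|\le\rho .$$
Also $\sum_j|\tau_j|\le\rho T$. By Lemma 1, every $v_i$ has a coefficient of absolute value less than 1 in this sum.

If all the $e_j$ are equal, this says that $\Gamma(e)$ is $t$-dependent. If instead the $e_j$ are distinct and form a forest, it is impossible: a leaf of the subforest on which $\chi_j\ne0$ would have coefficient $\pm\tau_j$.

The graph of pairs with $\Gamma(e)\ne\emptyset$ therefore contains no forest with $t$ edges. Such a graph has at most $t^2$ edges. By averaging, there is a pair $e=\{i,j\}$ for which at most $dt^2/\binom K2$ gates have $\Gamma(e)\ne\emptyset$. Fix this pair. The nonempty sets $\Gamma(e)$ will be the groups.

*Reduction to one variable.* Put $S(x)=(\hat R_i-\hat R_j)\cdot r(x,y_e)$ and $z=w_e\cdot x$, and define
$$F(\zeta)=\mathbb E\big[S(x)\,Te^{-T^2(z-\zeta)^2/2}\big].$$
We have $|S|\le n^{O(1)}$, and $\operatorname{sgn}(z)S\ge1$ whenever $z\ne0$. Let $T^{-3/4}\le|\zeta|\le T^{-1/2}$. Inputs with $z\zeta\le0$ receive weight at most $Te^{-\sqrt T/2}$, which is negligible. Lemma 3(d) now gives
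$$\operatorname{sgn}(\zeta)F(\zeta)\ge c/\sqrt n. \tag{9}$$

On inputs $(x,y_e)$, each gate is a function of $a\cdot x\in[-nW,nW]$. By Fourier inversion modulo $Q$, it is a combination of the functions $e^{\mathrm i\theta a\cdot x}$, $\theta\in\Lambda$, with coefficients of modulus at most 1. By (2),
$$\mathbb E\big[e^{\mathrm i\theta a\cdot x}\,Te^{-T^2(z-\zeta)^2/2}\big]=\int\psi(\tau)e^{\mathrm i\tau\zeta}\,d\tau,\qquad|\psi(\tau)|\le e^{-N(\theta,\tau)^2/2},$$
where $\psi$ does not depend on $\zeta$.

By Lemma 3(c), the part of this integral with $N>\rho/2$ is negligible. By Lemma 3(b), the remaining set has diameter at most $\frac14$. If $D(\theta)>\rho/t$, its contribution is at most $e^{-\rho^2/(2t^2)}$, which is negligible. Otherwise its contribution is $\alpha e^{\mathrm i\tau_e(\theta)\zeta}+O(|\zeta|)$ for a constant $\alpha$ with $|\alpha|\le1$. When $|\tau_e(\theta)|<1$, this equals $\alpha+O(|\zeta|)$.

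There are polynomially many terms, with polynomially bounded coefficients, and $|\zeta|$ is negligible. So, up to a negligible error, $F$ is the real part of a trigonometric polynomial whose frequencies are $0$ and elements of the groups. Its coefficients have total modulus $n^{O(1)}$. By (9), multiplying it by $n$ gives a separator with $M=\frac14\log T$. ∎

**Lemma 6.** *Let $P$ be a sufficiently large integer, and let $\log^3P\le M\le P$. Every separator with parameters $(P,M)$ has at least $cM^2/\log^8P$ groups, where $c$ is an absolute constant.*

The idea is as follows. If there are few groups, then at some scale only a few of them produce the sign change at the origin. Those groups recur at many larger values of $\zeta$ and reproduce the same jump there. To keep the correct sign at these points, $G$ needs a larger margin. Repeating the argument makes the margin grow geometrically.

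*Proof.* Suppose that $J\le c_3M^2/\log^8P$ for a sufficiently small constant $c_3$. Write $\langle\beta\rangle=|e^{\mathrm i\beta}-1|$. This function is even and subadditive, and $\langle\beta\rangle\le\min\{2,|\beta|\}$. Put
$$I=\lceil2\log P\rceil,\qquad M'=\Big\lfloor\frac M{4(I+1)}\Big\rfloor,\qquad\delta=P^{-2},$$
$$\eta_i=P^{-6i},\qquad Z_i=2^{-3M+i(M'+1)},\qquad Y_i=2^{-2M-i},\qquad\gamma_i=(3/2)^i .$$
Then $Z_{I+1}\le Y_{I+1}$, $Y_0\le\eta_{I+1}/t\le\delta$, and $\gamma_I>P$.

At stage $i$, some groups are *frozen*. Let $\mathcal U_i(\eta)$ be the set of $\zeta$ such that $\langle\tau\zeta\rangle\le\eta$ for every $\tau$ in a frozen group. We maintain two properties.

- At most $C_2\,iJ\log^3P/M$ groups are frozen, where $C_2$ is an absolute constant.
- Some average $G_i$ of translates of $G$ satisfies
$$\operatorname{sgn}(\zeta)G_i(\zeta)\ge\gamma_i\qquad\text{for }\zeta\in\mathcal U_i(\eta_i),\quad Z_i\le|\zeta|\le Y_i. \tag{10}$$

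At stage 0, nothing is frozen and $G_0=G$. Suppose that both properties hold at a stage $i\le I$.

*Step 1: the frozen groups recur at many scales.* In each frozen group, choose a maximal subset with no relation, and call its elements generators. There are fewer than $t$ of them. By maximality, every element of the group is within 1 of a $\{-1,0,1\}$-combination of its generators. Consequently, if $|\zeta|\le Y_0$ and $\langle\beta\zeta\rangle\le\eta_{i+1}/t$ for every generator $\beta$, then $\zeta\in\mathcal U_i(\eta_{i+1})$.

Divide the circle into $\lceil2\pi t/\eta_{i+1}\rceil$ equal arcs. Classify the integers $1\le k\le2^{M'}$ according to the arcs that contain $\beta kZ_i$, as $\beta$ ranges over all generators. The logarithm of the number of classes is at most
$$t\cdot\frac{C_2IJ\log^3P}M\cdot C\log^2P\le\frac{M'}2,$$
by the choice of $c_3$. So some class $E$ has at least $2^{M'/2}$ elements, and $Z_i(E-E)\subseteq\mathcal U_i(\eta_{i+1})$.

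If the positive differences of a finite set of reals meet $k$ dyadic intervals $[2^j,2^{j+1})$, then the set has at most $2^k$ elements. To see this, split the set at the midpoint of its span. The differences within each half miss the highest of these intervals, and induction applies.

The positive differences of $E$ therefore meet at least $M'/2$ dyadic intervals. Choose a difference from every $(\lceil6\log P\rceil+1)$-th of them, and multiply by $Z_i$. This gives $u_1,\dots,u_p\in\mathcal U_i(\eta_{i+1})$ with
$$Z_i\le u_1,\qquad u_{j+1}\ge P^6u_j,\qquad u_p\le Z_{i+1}/2,\qquad \frac{cM}{\log^2P}\le p-1<P .$$
If $i=I$, then (10) gives $G_I(u_1)>P$, contradicting $|G|\le P$. It remains to pass to the next stage when $i<I$.

*Step 2: few groups act at some scale.* Call a group *sensitive at $j$* if it contains a frequency $\tau$ with
$$\langle\tau u_j\rangle>t\delta,\qquad\langle\tau u_{j'}\rangle\le\delta\quad\text{for all }j'<j .$$
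Suppose that a group were sensitive at $j_1<\dots<j_t$, with witnesses $\tau_1,\dots,\tau_t$. Take a relation $\chi$ among them, and the least $k$ with $\chi_k\ne0$. Multiplying the relation by $u_{j_k}$ gives
$$\langle\tau_ku_{j_k}\rangle\le(t-1)\delta+u_{j_k}\le t\delta,$$
a contradiction. So each group is sensitive at fewer than $t$ indices.

Some index $j\ge2$ therefore has at most $tJ/(p-1)\le C_2J\log^3P/M$ sensitive groups. Freeze these groups, and put $u=u_j$.

*Step 3: averaging over the smaller scales.* Let $X=\sum_{j'<j}X_{j'}u_{j'}$, where the $X_{j'}$ are independent and uniform on $\{0,\dots,P^4-1\}$. Then $0\le X\le u/2$. Define
$$\bar G(\zeta)=\mathbb E_XG_i(\zeta+X),\qquad\Delta(\zeta)=\bar G(\zeta+u)-\bar G(\zeta-u).$$

Call $\zeta$ *admissible* if $\zeta\in\mathcal U_{i+1}(\eta_{i+1})$ and $Z_{i+1}\le|\zeta|\le Y_{i+1}$. Suppose that $\zeta$ is admissible or zero. The points $\zeta\pm u+X$ lie in $\mathcal U_i((pP^4+2)\eta_{i+1})\subseteq\mathcal U_i(\eta_i)$. Their absolute values lie between $u/2\ge Z_i$ and $Y_i$. Thus (10) gives
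$$\Delta(0)\ge2\gamma_i,\qquad\operatorname{sgn}(\zeta)\bar G(\zeta\pm u)\ge\gamma_i\quad\text{for admissible }\zeta. \tag{11}$$

*Step 4: the jump recurs.* Averaging translates does not increase the modulus of any coefficient. For admissible $\zeta$, we therefore have
$$|\Delta(\zeta)-\Delta(0)|\le\sum_\tau|\alpha_\tau|\cdot2\,\big|\mathbb E_Xe^{\mathrm i\tau X}\big|\,\langle\tau u\rangle\,\langle\tau\zeta\rangle .$$
Every frequency $\tau$ falls into at least one of three cases.

- For some $j'<j$, we have $\langle\tau u_{j'}\rangle>\delta$. Summing a geometric series gives $|\mathbb E_Xe^{\mathrm i\tau X}|\le2/(P^4\delta)=2P^{-2}$.
- We have $\langle\tau u\rangle\le t\delta=tP^{-2}$.
- The frequency belongs to a group that is sensitive at $j$. That group is now frozen, so $\langle\tau\zeta\rangle\le P^{-6}$.

In each case, the factor multiplying $|\alpha_\tau|$ is at most $1/P$. Hence $\Delta(\zeta)\ge2\gamma_i-1\ge\gamma_i$.

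Put $G_{i+1}(\zeta)=\frac12(\bar G(\zeta+u)+\bar G(\zeta-u))$. For admissible $\zeta$, (11) gives
$$G_{i+1}(\zeta)=\bar G(\zeta-u)+\tfrac12\Delta(\zeta)\ge\tfrac32\gamma_i\qquad\text{if }\zeta>0,$$
$$G_{i+1}(\zeta)=\bar G(\zeta+u)-\tfrac12\Delta(\zeta)\le-\tfrac32\gamma_i\qquad\text{if }\zeta<0.$$
This is (10) at stage $i+1$. The induction reaches stage $I$, where Step 1 gives the contradiction. ∎

*Proof of Theorem 3.* For bounded $n$, the number of classes is bounded and the lower bound follows by adjusting $c$. For large $n$, take the task of Lemma 5 and an error-free model of dimension $d$. We may assume that $d\le K^2n^2$, and that the exponent in $P=n^C$ is a large integer. Lemmas 5 and 6 give
$$\frac{Cd\log^2n}{K^2}\ge J\ge\frac{cn^2}{\log^{10}n},$$
so $d\ge cK^2n^2/\log^{12}n$. The upper bounds were proved in Section 3.2. ∎
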